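# A Short Stability Proof for Online Normalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Online Normalization normalizes the activations of a neural network one sample at a time. Its main guarantee, due to Chiley et al., is that the backward pass produces bounded gradients and bounded accumulated orthogonality errors. We prove this by multiplying one step of the error recursion by one step of the running variance. The product is a contraction with a bounded input. The argument removes one of the original assumptions, covers multi-component samples and unequal decay factors, and works up to the sharp limit on the backward step size. We also correct the printed step-size hypothesis and an accompanying claim about the forward pass.

## 1 Introduction

Exact normalization depends on an entire dataset, and so does its gradient. An online normalizer sees one sample per step and must make up for the rest with feedback. The basic question about such a method is whether the errors in its feedback loop can grow without bound.

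Chiley et al. [1] answered this question for Online Normalization: its two error accumulators and its output gradients remain bounded. This is the main theorem of their analysis. It is announced in their Section 4 and established in their Appendix D as Claims 9–10 and Properties 3–4.

The difficulty is that the feedback is proportional to the squared normalized activation, which can be zero. The original proof therefore assumes a lower bound on an average of these squares and follows the error over long windows of time.

We give a proof that examines a single step. Whenever the feedback is weak, the running variance of the forward pass shrinks. The error, weighted by a power of that variance, consequently contracts at every step, up to a bounded input. Section 3.3 shows this as an exact identity in the setting of the original proof. Section 4 states the general theorem, and Appendix A proves it from the definition of the algorithm without using any cited result.

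## 2 Related work

Batch Normalization [2] differentiates through minibatch statistics. Batch Renormalization [3] brings running statistics into training, and Online Normalization [1] dispenses with batches. Yan et al. [4] analyze moving averages in the backward pass of a different algorithm. The closest earlier work is the proof in [1], and we know of no later proof of its theorem.

After rescaling, the first error accumulator is a scalar least-mean-squares filter [5]. Stability of such filters is usually derived from *persistent excitation*, a lower bound on the input energy in every window of some fixed length. Two kinds of argument are relevant here.

Window arguments unroll the recursion and estimate products of its coefficients. The proof in [1] is of this kind. It applies the inequality of arithmetic and geometric means, truncates an exponential average, converts it to a window average, and splits long intervals into blocks.

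Lyapunov arguments modify the measure of error so that it decreases at every step. Malisoff and Mazenc [6, Theorem 7] do this in discrete time with a double sum over an excitation window. Maghenem and Loría [7] give continuous-time constructions. Our proof follows this established strategy. What it adds is the observation that the normalizer already computes a suitable weight, so no excitation window has to be found.

Comparing a normalized square with the logarithmic increment of its running average is also a known device. Défossez et al. [8, Lemma 5.2] use it to bound sums of normalized squares from above. Our main proof uses the opposite inequality, and Appendix B uses both.

## 3 Principles of stability

A prime denotes the gradient of the loss with respect to a variable.

### 3.1 Orthogonality of the exact gradient

We first recall what the backward pass is meant to imitate [1, Claim 1]. Exact normalization writes a nonconstant $\vec x\in\mathbb R^n$ as $\mu\vec 1+\sigma\vec y$, where $\vec y\perp\vec 1$ and $\vec y$ has Euclidean length $\sqrt n$. Differentiating these constraints shows that $d\vec y$ is orthogonal to $\vec 1$ and $\vec y$. Thus $d\vec x=\vec 1\,d\mu+\vec y\,d\sigma+\sigma\,d\vec y$ is an orthogonal decomposition. Orthogonal projections $\mathrm P$ are symmetric, so

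$$
\vec x\,'=\sigma^{-1}(\mathrm I-\mathrm P_{\vec 1})(\mathrm I-\mathrm P_{\vec y})\,\vec y\,'. \tag{1}
$$

Online Normalization replaces each of the two projections by a feedback loop with an error accumulator.

### 3.2 Vanishing feedback

Consider scalar samples and one decay factor $\alpha=1-\beta$, as in [1, Appendix D]. The accumulator for orthogonality to $y$ obeys

$$
\varepsilon_t=(1-\beta y_t^2)\,\varepsilon_{t-1}+y_ty_t'. \tag{2}
$$

The coefficient can be arbitrarily close to one, so (2) is not a uniform contraction.

### 3.3 Cancellation with the running variance

In the same setting, the forward pass updates its variance by

$$
\sigma_t^2=\alpha(1+\beta y_t^2)\,\sigma_{t-1}^2. \tag{3}
$$

Multiplying (2) by (3) produces a difference of squares:

$$
\sigma_t^2\varepsilon_t=\alpha(1-\beta^2y_t^4)\,\sigma_{t-1}^2\varepsilon_{t-1}+\sigma_t^2y_ty_t'. \tag{4}
$$

If $\beta y_t^2\le1$, the coefficient lies in $[0,\alpha]$. For bounded $\sigma_t$, $y_t$ and $y_t'$, it follows that $\sigma_t^2\varepsilon_t$ is bounded. If the variance stays away from zero, so that we can divide by it, $\varepsilon_t$ is bounded too. Identity (4) replaces the entire window argument.

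## 4 Online Normalization

We now give the per-feature algorithm of [1] in full. As in the original analysis, layer scaling is left outside the statement.

A sample is a finite real vector. Products are componentwise, and scalars act as constant vectors. Write $\mu(v)$ for the mean of the components of $v$, and put

$$
\|v\|^2=\mu(v^2),\qquad \sigma^2(v)=\|v\|^2-\mu(v)^2 .
$$

Fix decay factors $\alpha_{\rm f},\alpha_{\rm b}\in(0,1)$, and let $\beta_{\rm f}=1-\alpha_{\rm f}$ and $\beta_{\rm b}=1-\alpha_{\rm b}$. Starting from $\mu_0$ and $\sigma_0>0$, the forward pass computes, for $t\ge1$,

$$
y_t=(x_t-\mu_{t-1})/\sigma_{t-1}, \tag{5a}
$$

$$
\mu_t=\alpha_{\rm f}\mu_{t-1}+\beta_{\rm f}\,\mu(x_t), \tag{5b}
$$

$$
\sigma_t^2=\alpha_{\rm f}\sigma_{t-1}^2+\beta_{\rm f}\,\sigma^2(x_t)+\alpha_{\rm f}\beta_{\rm f}\big(\mu(x_t)-\mu_{t-1}\big)^2. \tag{5c}
$$

The backward pass receives $y_t'$ and runs two loops, whose initial states may be arbitrary:

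$$
\tilde x_t'=y_t'-\beta_{\rm b}\,\varepsilon^{(y)}_{t-1}y_t,\qquad
\varepsilon^{(y)}_t=\varepsilon^{(y)}_{t-1}+\mu(\tilde x_t'y_t), \tag{6}
$$

$$
x_t'=\tilde x_t'/\sigma_{t-1}-\beta_{\rm b}\,\varepsilon^{(1)}_{t-1},\qquad
\varepsilon^{(1)}_t=\varepsilon^{(1)}_{t-1}+\mu(x_t'). \tag{7}
$$

**Formal Properties.** We prove the guarantee of [1] in the following form.

> **Theorem.** Suppose that $|\mu_0|\le C_x$, that $\|x_t\|\le C_x$ and $\|y_t'\|\le C_{y'}$ for all $t$, and that $\sigma_t\ge C_\sigma>0$ for $t\ge N$. Let $C_y>0$ be any bound on $\|y_t\|$ for $t>N$; one such bound is $2C_x/C_\sigma$. If
> $$\beta_{\rm b}C_y^2<2, \tag{8}$$
> then $\varepsilon_t^{(y)}$, $\varepsilon_t^{(1)}$, $\|\tilde x_t'\|$ and $\|x_t'\|$ are bounded uniformly in $t$.

Condition (8) corresponds to Assumption 4 of [1]. That assumption asks in words for a backward decay factor close to one, but prints the inequality $C_y>1/\beta_{\rm b}$. The original proof needs the coefficients in (2) to be nonnegative, that is, $\beta_{\rm b}y_t^2\le1$. Our theorem includes this case by taking $C_y=\beta_{\rm b}^{-1/2}$. Section 5 shows that the printed inequality does not suffice.

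**Proof Requirements.** The general proof uses $1+u\le e^u$, the triangle and Cauchy–Schwarz inequalities, and induction. Table 1 compares it with the original.

*Table 1: The two proofs.*

| | Chiley et al. [1] | This paper |
|---|---|---|
| Central estimate | Unrolled products, windows and blocks | Product of two one-step bounds |
| Lower bound on averaged $y_t^2$ | Assumed | Not assumed |
| Step size | Uses $\beta_{\rm b}y_t^2\le1$ | $\beta_{\rm b}C_y^2<2$, sharp |
| Case written out | Scalar samples, one decay factor | Any samples, two decay factors |

## 5 Examples

*The step-size limit.* Fix an integer $k\ge2$. Set both decay factors to $\alpha=3^{-1/k}$, and put $\beta=1-\alpha$ and $d=\sqrt{2/\beta}$. Start from $\mu_0=0$, $\sigma_0=1$ and zero accumulators, and let $y_t'=1$. Choose the scalar inputs $x_t=\mu_{t-1}+\sigma_{t-1}y_t$ so that

$$
y_{jk+1}=(-1)^jd\quad(j\ge0),\qquad y_t=0\ \text{ otherwise}.
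$$

By (3), $\sigma_{jk+i}^2=3\alpha^i\ge1$ for $1\le i\le k$, and $\sigma_{jk}=1$. The running mean alternates between $\beta d$ and $0$, and $|x_t|\le d$. Every hypothesis of the theorem holds with $C_y=d$, except that (8) becomes an equality. Yet (2) gives

$$
\varepsilon^{(y)}_{jk+1}=(-1)^j(j+1)\,d .
$$

The output gradients are unbounded as well. With $u_t=\tilde x_t'/\sigma_{t-1}$, equation (7) gives $x_t'-\alpha x_{t-1}'=u_t-u_{t-1}$. At $t=jk+1$ with $j\ge1$, we have $u_t=2j+1$ and $u_{t-1}\le1$. The constant in (8) is therefore sharp.

This stream also satisfies Assumptions 1–3 of [1]: the exponential average of $y_t^2$ is at least $2\alpha^{k-1}>2/3$, and we can take $C_x=2d$ and $C_\sigma=1/2$. The constant $C_y$ of [1] is then $8d$. For $k=2$ the printed inequality $C_y>1/\beta$ holds, and for large $k$ its reverse holds. Neither guarantees boundedness.

*The forward moments.* Claims 4–6 of [1], which underlie its Property 1, assert that the forward output has limiting mean exactly $0$ and variance exactly $1/\alpha_{\rm f}$. These claims are separate from the theorem above, and they fail under their stated assumptions.

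Take $\alpha_{\rm f}=1/2$, $\mu_0=0$ and $\sigma_0^2=3$, and repeat the inputs $\sqrt{14},\,-\sqrt{14}/2,\,0$. The running means cycle through $\sqrt{14}/2,\,0,\,0$ and the variances through $5,6,3$. The outputs cycle through

$$
\sqrt{14/3},\quad-\sqrt{14/5},\quad0 .
$$

Their mean is about $0.162$ and their variance about $2.46$, where the claims predict $0$ and $2$. Appendix B proves approximate versions of both statements.

## 6 Conclusion

The forward and backward passes of Online Normalization respond to the same quantity, the squared normalized activation, with opposite signs. Multiplying their recursions cancels this dependence and leaves a contraction. Stability then follows from bounded data, a lower bound on the variance, and a step-size condition whose constant cannot be improved.

## Appendix A. Properties of the backward pass

We introduce the hypotheses of the theorem as they are needed. Write $q_t=\|y_t\|^2$. For $0\le\rho<1$, induction gives

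$$
a_t\le\rho a_{t-1}+B\ \ (t>n)\quad\Longrightarrow\quad a_t\le\max\Big\{a_n,\frac{B}{1-\rho}\Big\}\ \ (t\ge n). \tag{9}
$$

**Assumption 1.** $|\mu_0|\le C_x$, and $\|x_t\|\le C_x$ for all $t$.

**Claim 1.** *For all $t\ge1$ we have $|\mu_t|\le C_x$, $\sigma_t\le S:=\max\{\sigma_0,2C_x\}$, and*

$$
\sigma_t^2\le e^{\beta_{\rm f}(q_t-1)}\,\sigma_{t-1}^2. \tag{10}
$$

*Proof.* Update (5b) is a convex combination, so $|\mu_t|\le C_x$. Dropping the factor $\alpha_{\rm f}$ from the last term of (5c) gives

$$
\sigma_t^2\le\alpha_{\rm f}\sigma_{t-1}^2+\beta_{\rm f}\|x_t-\mu_{t-1}\|^2=\big(1+\beta_{\rm f}(q_t-1)\big)\sigma_{t-1}^2 .
$$

Since $\|x_t-\mu_{t-1}\|\le2C_x$, the middle expression and (9) give $\sigma_t\le S$. The last expression and $1+u\le e^u$ give (10). ∎

**Assumption 2.** $\sigma_t\ge C_\sigma>0$ for $t\ge N$.

By (5a), $\|y_t\|\le2C_x/C_\sigma$ for $t>N$. Let $C_y>0$ be any bound on these norms.

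**Assumption 3.** $\|y_t'\|\le C_{y'}$ for all $t$, and $\beta_{\rm b}C_y^2<2$.

**Claim 2.** *The sequence $\varepsilon_t^{(y)}$ is bounded.*

*Proof.* Put $\gamma=\min\{\beta_{\rm b},\,2/C_y^2-\beta_{\rm b}\}>0$ and $p=2\gamma/\beta_{\rm f}$. Let $t>N$. Because $\gamma\le\beta_{\rm b}$ and $(\beta_{\rm b}+\gamma)q_t\le2$, we have

$$
|1-\beta_{\rm b}q_t|\le1-\gamma q_t\le e^{-\gamma q_t}.
$$

Eliminating $\tilde x_t'$ from (6) gives $\varepsilon_t^{(y)}=(1-\beta_{\rm b}q_t)\varepsilon_{t-1}^{(y)}+\mu(y_ty_t')$. Cauchy–Schwarz and (10), respectively, now yield

$$
|\varepsilon_t^{(y)}|\le e^{-\gamma q_t}|\varepsilon_{t-1}^{(y)}|+C_yC_{y'},
\qquad
\sigma_t^p\le e^{\gamma(q_t-1)}\sigma_{t-1}^p .
$$

Multiply the first inequality by $\sigma_t^p$, and apply the second together with $\sigma_t\le S$. The terms in $q_t$ cancel:

$$
\sigma_t^p|\varepsilon_t^{(y)}|\le e^{-\gamma}\,\sigma_{t-1}^p|\varepsilon_{t-1}^{(y)}|+S^pC_yC_{y'} .
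$$

By (9) and Assumption 2, for $t\ge N$,

$$
|\varepsilon_t^{(y)}|\le E:=\Big(\frac S{C_\sigma}\Big)^{p}\max\Big\{|\varepsilon_N^{(y)}|,\ \frac{C_yC_{y'}}{1-e^{-\gamma}}\Big\}.\qquad∎
$$

**Claim 3.** *The sequences $\|\tilde x_t'\|$, $\varepsilon_t^{(1)}$ and $\|x_t'\|$ are bounded.*

*Proof.* For $t>N$, equation (6) gives $\|\tilde x_t'\|\le C_{y'}+\beta_{\rm b}EC_y$. Hence $u_t=\tilde x_t'/\sigma_{t-1}$ has norm at most $U:=(C_{y'}+\beta_{\rm b}EC_y)/C_\sigma$. By (7),

$$
\varepsilon_t^{(1)}=\alpha_{\rm b}\,\varepsilon_{t-1}^{(1)}+\mu(u_t).
$$

Thus (9) gives $|\varepsilon_t^{(1)}|\le E_1:=\max\{|\varepsilon_N^{(1)}|,\,U/\beta_{\rm b}\}$ for $t\ge N$. Finally, (7) gives $\|x_t'\|\le U+\beta_{\rm b}E_1$ for $t>N$. ∎

The finitely many steps $t\le N$ do not affect boundedness, so the theorem is proved.

**Property 1.** *Under Assumptions 1–3, both error accumulators and all gradients computed by (6)–(7) are bounded uniformly in time.*

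## Appendix B. Properties of the forward pass

This appendix is not used in the proof of the theorem. It replaces the exact forward limits refuted in Section 5, using only Assumptions 1 and 2. Write

$$
\langle f\rangle_T=\frac1T\sum_{t=N+1}^{N+T}f_t,\qquad \sigma_-=\liminf_t\sigma_t,\qquad\sigma_+=\limsup_t\sigma_t .
$$

**Claim 4.** *The output mean satisfies $\limsup_T|\langle\mu(y)\rangle_T|\le C_y(1-\sigma_-/\sigma_+)$.*

*Proof.* Equations (5a) and (5b) give $\mu_t-\mu_{t-1}=\beta_{\rm f}\sigma_{t-1}\mu(y_t)$, so

$$
\mu(y_t)=\frac{\mu_t-\mu_{t-1}}{\beta_{\rm f}\,\sigma_+}+\Big(1-\frac{\sigma_{t-1}}{\sigma_+}\Big)\mu(y_t).
$$

The first term telescopes, and its average tends to zero because $\mu_t$ is bounded. The absolute value of the second has upper limit at most $C_y(1-\sigma_-/\sigma_+)$. ∎

**Claim 5.** *The output second moment satisfies*

$$
1\le\liminf_T\langle q\rangle_T\le\limsup_T\langle q\rangle_T\le\frac{1+\beta_{\rm f}C_y^2}{\alpha_{\rm f}} .
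$$

*Proof.* Equation (5c) gives $\sigma_t^2/\sigma_{t-1}^2\ge\alpha_{\rm f}(1+\beta_{\rm f}q_t)$. Apply $\log z\ge1-1/z$ to each factor on the right. Together with (10), this gives, for $t>N$,

$$
\frac{q_t}{1+\beta_{\rm f}C_y^2}-\frac1{\alpha_{\rm f}}\ \le\ \frac1{\beta_{\rm f}}\log\frac{\sigma_t^2}{\sigma_{t-1}^2}\ \le\ q_t-1 .
$$

The middle term telescopes, and its average tends to zero because $C_\sigma\le\sigma_t\le S$. ∎

**Property 2.** *For fixed $C_y$, the long-run mean and variance of the output approach zero and one as $\alpha_{\rm f}\to1$ and $\sigma_-/\sigma_+\to1$.*

The Lipschitz dependence on the estimates [1, Property 2] needs no correction. For $t>N$, replacing $(\mu_{t-1},\sigma_{t-1})$ by $(m,s)$ with $s\ge C_\sigma$ changes $y_t$ by exactly $\big((\mu_{t-1}-m)+(\sigma_{t-1}-s)y_t\big)/s$. The norm of this change is at most $\big(|\mu_{t-1}-m|+C_y|\sigma_{t-1}-s|\big)/C_\sigma$.
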